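# Stability versus Admissibility: What It Costs to Respect Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that infers a distribution from linear constraints should satisfy the constraints, and should not overreact when the set of their solutions changes slightly. We determine, up to absolute constants, how far these demands are compatible. We consider compact convex sets of strictly positive distributions on $n$ states, and measure change in Hilbert's projective metric. If constraints may be violated by a factor $e^\eta$, then the smallest possible Lipschitz constant of a selection rule is of order $1+ne^{-\eta}$. For $\eta\ge\log n$ it is exactly $2-2/n$. The lower bounds hold for all rules. The upper bounds are achieved by an explicit family of rules that commute with Bayesian updating, one of which always satisfies the constraints.

## 1 Introduction

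A consistent set of linear constraints on a probability distribution defines a convex admissible region, and a measure selection rule turns this region into a single distribution. Jaeger [2001] departs from the usual treatment of this problem in two ways. He asks that selection be *$G$-equivariant*, which means that it commutes with Bayesian updating. And, reading constraints as data rather than as knowledge, he gives up the demand that the selected distribution be admissible.

He remarks that the first step is just as meaningful when constraints are read as knowledge. His reason for the second step is that constraints can be false. We ask whether there is a reason that remains when all constraints are true: *what does it cost to insist on admissibility, and how much is gained by relaxing it a little?* Two examples show that the answer depends on the number of states.

**Example 1.1** In Jaeger's election example, the share of the vote for one of two candidates is known to lie in $[0.05,0.55]$. Entropy maximization selects $0.5$. Taking the geometric mean of the two extreme odds gives about $0.20$ instead. This rule is equivariant and always admissible. If each of the extreme odds is revised by at most 1%, so are the selected odds. With two states, admissibility costs nothing.

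**Example 1.2** A device has 10,000 mutually exclusive failure modes, each with probability between $0.000025$ and $0.0004$. An engineer lists 5,000 of them and states that their total probability is at most $1/4$. She then replaces one item on the list by another. This hardly changes what we know: every distribution admissible before the correction agrees to within 1%, in every state, with one admissible afterwards, and conversely. Yet for every rule that satisfies the constraints there are a list and a correction that change a selected probability by a factor of at least 3. Both claims follow from Lemma 4.1.

Call a rule's Lipschitz constant in Hilbert's projective metric its *sensitivity*. For compact convex regions of strictly positive distributions, we show that the least sensitivity $L_n(\eta)$ compatible with violating constraints by a factor of at most $e^\eta$ satisfies

$$\frac{n e^{-\eta}}{100}\;\le\; L_n(\eta)\;\le\; 2+11\,n e^{-\eta}.$$

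Thus admissibility costs a factor of order $n$ in stability, and tolerating violations by a factor $k\le n$ recovers a factor of order $k$. Equivariance costs at most a constant factor.

The transformations behind equivariance are studied further by Jaeger [2003], who applies them to measure selection and to noninformative priors. In opinion pooling, commuting with updating is known as external Bayesianity [Genest, 1984]. Continuity is one of the principles for inference processes discussed by Paris [1994]. We know of no earlier bounds on the sensitivity of equivariant rules.

The closest mathematical work concerns Lipschitz selection in normed spaces. There the Steiner point and its variants select from compact convex sets, with a constant that can be taken linear in the dimension [Przesławski and Yost, 1989; Shvartsman, 2004; Sellke, 2020]. Recent sharp results in that setting concern Lipschitz extension [Kovalev, 2026] and online chasing [Christianson, 2026]. Logarithmic coordinates make our metric a norm [de la Harpe, 1993], but they destroy the convexity of the regions, so these constructions do not carry over directly. The trade-off has no counterpart for arbitrary compact convex sets in a normed space, where rescaling makes a fixed tolerance useless. From the Steiner point we borrow the idea of averaging maximizers of linear functions and integrating by parts. We build the averaging measure from the region itself, and restrict it to a random set of states.

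## 2 The Space of Regions

Let $n\ge2$ and $[n]=\{1,\dots,n\}$, and let $\Delta^n$ be the set of distributions on $[n]$. A *region* is a nonempty compact convex subset of $\mathit{int}\,\Delta^n$. A *selection rule* assigns to every region $K$ a point $\mathit{sel}(K)\in\mathit{int}\,\Delta^n$, not necessarily in $K$. Inequalities between vectors are meant componentwise.

For a positive vector $r$, let $\bar g_r(p)$ be the distribution proportional to $(p_i/r_i)_i$. This is the posterior of $p$ under the likelihood $(1/r_i)_i$. Following Jaeger [2001], a rule is *$G$-equivariant* if $\mathit{sel}(\bar g_r K)=\bar g_r(\mathit{sel}(K))$ for all $r$ and $K$. It is *symmetric* if it commutes with permutations of the states.

For positive vectors $x,y$, Hilbert's projective distance is

$$d(x,y):=\max_{i,j}\log\frac{x_i y_j}{x_j y_i}.$$

See Cohen and Fausti [2023] for an introduction. It ignores scalar factors, and it is a metric on $\mathit{int}\,\Delta^n$ that is invariant under every $\bar g_r$. We have $d(x,y)\le\eta$ iff $x\le cy\le e^\eta x$ for some $c>0$. For distributions $p,q$, the ratios $p_i/q_i$ cannot all lie strictly on one side of 1, so

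$$|\log(p_i/q_i)|\le d(p,q).\tag{1}$$

We write $d(p,K)$ for the distance from a point to a region, and $d(K,K')$ for the Hausdorff distance induced by $d$.

**Definition 2.1** A rule has *tolerance* $\eta$ if $d(\mathit{sel}(K),K)\le\eta$ for all regions $K$. Its *sensitivity* is the least $L\in[0,\infty]$ such that
$$d(\mathit{sel}(K),\mathit{sel}(K'))\le L\,d(K,K')$$
for all distinct regions $K,K'$. For $0\le\eta<\infty$, $L_n(\eta)$ is the infimum of the sensitivities of all rules with tolerance $\eta$.

Tolerance 0 is admissibility. Positive tolerance has a direct meaning for constraints in the normal form $s\cdot p\le0$. Let $s^+$ and $s^-$ be the positive and negative parts of $s$.

**Lemma 2.2** $d(q,K)\le\eta$ iff every constraint $s\cdot p\le0$ that holds on $K$ is satisfied by $q$ in the relaxed form $s^+\cdot q\le e^\eta\, s^-\cdot q$.

*Proof.* We have $d(q,K)\le\eta$ iff the closed convex cone generated by $K$ meets the box $\{x\mid q\le x\le e^\eta q\}$. By separation, this fails iff some linear function $s$ is nonpositive on the cone and positive on the box. The minimum of $s$ on the box is $s^+\cdot q-e^\eta s^-\cdot q$. ∎

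One might prefer total variation to $d$. For equivariant rules this leads nowhere. To see why, we use regions defined by bounds on odds:

$$P(t):=\{p\in\mathit{int}\,\Delta^n\mid p_i\le e^{t_{ij}}p_j\text{ for all } i\ne j\}.$$

We put $t_{ii}=0$, and use only arrays with $t_{ik}\le t_{ij}+t_{jk}$ for all $i,j,k$. For these, the point proportional to $(e^{t_{kj}})_k$ lies in $P(t)$ for each $j$. Hence the range of $\log(p_i/p_j)$ on $P(t)$ is exactly $[-t_{ji},t_{ij}]$.

**Proposition 2.3** For $n\ge3$, no $G$-equivariant rule, whatever its tolerance, is uniformly continuous with respect to total variation and the Hausdorff distance it induces.

*Proof.* Suppose $\mathit{sel}$ is such a rule, and let $p_i/p_j$ have the same range on $K$ and $K'$. Put $r_i=r_j=1$, and let the other $r_k$ tend to infinity. Then $\bar g_r$ converges to conditioning on $\{i,j\}$, uniformly on each region, so $\bar g_rK$ and $\bar g_rK'$ converge to the same set. By uniform continuity and equivariance, $\mathit{sel}(K)$ and $\mathit{sel}(K')$ have the same ratio $p_i/p_j$.

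Let $K^+=P(t)$, where $t_{12}=t_{23}=t_{31}=3$ and all other off-diagonal entries are 2. Let $K^-$ be defined by the transposed array. For $(i,j)=(1,2),(2,3),(3,1)$, the range of $\log(p_i/p_j)$ is $[-2,3]$ on $K^+$ and $[-3,2]$ on $K^-$. Updating $K^-$ with a likelihood ratio $e$ in favor of $i$ makes the two ranges equal. So the selected value of $\log(p_i/p_j)$ is larger by 1 for $K^+$ than for $K^-$. Summing over the three pairs gives $0=3$. ∎

For the metric $d$ we obtain the following answer.

**Theorem 2.4** For all $n\ge2$ and $0\le\eta<\infty$,

$$\max\Big\{2-\frac2n,\ \frac{ne^{-\eta}}{100}\Big\}\;\le\;L_n(\eta)\;\le\;2+11\,ne^{-\eta}.$$

Moreover, $L_n(0)\le 2(n-1)^2/n$, and $L_n(\eta)=2-2/n$ for $\eta\ge\log n$. All upper bounds are achieved by symmetric $G$-equivariant rules.

Section 3 proves the upper bounds, and Section 4 the lower bounds.

## 3 Equivariant Selection

We first work with unnormalized vectors. A *base* is a nonempty compact set $B\subseteq[0,\infty)^n$ such that $m_i:=\max_{b\in B}b_i>0$ for all $i$. Its support function is $h(w):=\max_{b\in B}b\cdot w$. For $A\subseteq[n]$, let $\mathbb R_+^A$ be the set of nonnegative vectors that vanish outside $A$, with $|A|$-dimensional Lebesgue measure. Define

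$$V(A):=\int_{\mathbb R_+^A}e^{-h(w)}\,dw,\qquad V(\emptyset):=1,\qquad \rho_i(A):=\frac{V(A)}{V(A\cup\{i\})}\quad(i\notin A).$$

The integrals converge because $h(w)\ge\max_i m_iw_i$ for $w\ge0$. If $B$ is a single point $b$, then $\rho_i(A)=b_i$ for every $A$. In general we regard $\rho_i(A)$ as an estimate of the weight of state $i$ that takes the states in $A$ into account.

**Definition 3.1** Let $0\le\alpha\le1$. Let $A_i$ be a random subset of $[n]\setminus\{i\}$ that contains each element independently with probability $\alpha$, and put

$$\sigma_i(B):=\mathbb E\,\rho_i(A_i).$$

For a region $K$ let $B(K):=\{p/(p_1\cdots p_n)^{1/n}\mid p\in K\}$. Then $\mathit{sel}_\alpha(K)$ is the distribution proportional to $\sigma(B(K))$.

The two extreme rules are easy to describe. For $\alpha=0$ we have $\sigma_i=m_i$. For $\alpha=1$, consider the convex body $D=\{w\ge0\mid h(w)\le1\}$, the antiblocker of $B$ [Fulkerson, 1972]. By homogeneity, $V(A)=|A|!\,\mathrm{vol}(D\cap\mathbb R_+^A)$. So $\mathit{sel}_1$ gives state $i$ a probability proportional to the area of the face $w_i=0$ of $D$. For $n=2$ this is the rule of Example 1.1.

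The geometric reason why $\mathit{sel}_1$ is admissible is Minkowski's relation: the outer normals of a convex body, weighted by area, sum to zero. The next lemma contains this fact, together with an inequality for the states outside $A$. We write $\mathbf e_i$ for the $i$th unit vector.

**Lemma 3.2** For every $A\subseteq[n]$ there is a point $x^A\in\mathrm{conv}\,B$ with

$$x^A_i=\rho_i(A\setminus\{i\})\quad(i\in A),\qquad\qquad x_i^A\le\rho_i(A)\quad(i\notin A).$$

*Proof.* Let $b(w)$ be the lexicographically largest maximizer of $b\cdot w$ on $B$. This is a Borel function of $w$, and

$$h(w+t\mathbf e_i)\ge h(w)+t\,b_i(w)\qquad(t\in\mathbb R).\tag{2}$$

Let $\nu$ be the probability measure on $\mathbb R_+^A$ with density $e^{-h}/V(A)$, or the point mass at 0 if $A=\emptyset$. Put $x^A:=\int b\,d\nu$. This point lies in $\mathrm{conv}\,B$.

Let $i\in A$. On every line parallel to $\mathbf e_i$, the convex function $h$ is differentiable outside a countable set, and by (2) its derivative is $b_i$. Therefore
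$$\int_0^\infty b_i(w)\,e^{-h(w)}\,dw_i=e^{-h(w)}\big|_{w_i=0}.$$
Integrating over the remaining coordinates gives $V(A)\,x_i^A=V(A\setminus\{i\})$.

Now let $i\notin A$, and put $f(t):=\int_{\mathbb R_+^A}e^{-h(w+t\mathbf e_i)}\,dw$ for $t\ge0$. Marginals of log-concave functions are log-concave [Prékopa, 1973], so $\log f$ is concave. Together with (2), this gives for $0<\varepsilon<t$

$$\frac1t\log\frac{f(t)}{f(0)}\;\le\;\frac1\varepsilon\log\frac{f(\varepsilon)}{f(0)}\;\le\;\frac1\varepsilon\log\int e^{-\varepsilon b_i}\,d\nu .$$

The right side tends to $-x_i^A$ as $\varepsilon\to0$. Hence $f(t)\le V(A)\,e^{-tx_i^A}$. Since $\int_0^\infty f=V(A\cup\{i\})$, we obtain $x_i^A\,V(A\cup\{i\})\le V(A)$. ∎

Averaging these points shows that $\sigma$ is close to the cone generated by $B$.

**Lemma 3.3** If $\alpha>0$, there is $x\in\mathrm{conv}\,B$ with $\alpha\sigma\le x\le\sigma$. If $\alpha=0$, there is $x\in\mathrm{conv}\,B$ with $\sigma/n\le x\le\sigma$.

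*Proof.* Let $A\subseteq[n]$ contain each state independently with probability $\alpha>0$, and put $x:=\mathbb E\,x^A$. Conditioning on whether $i\in A$, we get from Lemma 3.2

$$x_i=\alpha\,\mathbb E\,\rho_i(A_i)+(1-\alpha)\,\mathbb E\,x_i^{A_i},\qquad 0\le\mathbb E\,x_i^{A_i}\le\mathbb E\,\rho_i(A_i)=\sigma_i .$$

For $\alpha=0$, choose for each $i$ a point of $B$ with $i$th coordinate $m_i$, and average these $n$ points. ∎

We turn to stability. The volume $V(A)$ reacts to a change of $h$ in proportion to $|A|$, and the typical size of $A_i$ is $\alpha(n-1)$. We must make sure that untypically large sets do not dominate the average $\sigma_i$.

**Lemma 3.4** For $i\notin A$ we have $m_i/(|A|+1)\le\rho_i(A)\le m_i$.

*Proof.* For $w\in\mathbb R_+^A$ and $t\ge0$,
$$\max\{h(w),\,tm_i\}\le h(w+t\mathbf e_i)\le h(w)+tm_i.$$
Exponentiating the negatives and integrating over $t$ and $w$ gives

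$$\frac{V(A)}{m_i}\;\le\;V(A\cup\{i\})\;\le\;\frac1{m_i}\int_{\mathbb R^A_+}(1+h)\,e^{-h}\,dw .$$

Differentiating the identity $\int e^{-\lambda h}=\lambda^{-|A|}V(A)$ at $\lambda=1$ shows that $\int he^{-h}=|A|\,V(A)$. ∎

For two bases $B,B'$, let $\lambda$ and $\mu$ be the minimum and maximum of $h'/h$ on the nonzero nonnegative vectors. Put $\tau(B,B'):=\log(\mu/\lambda)$.

**Lemma 3.5** With $k:=\alpha(n-1)$,

$$d(\sigma(B),\sigma(B'))\le(1+2ek)\,\tau(B,B').$$

For $\alpha=1$ the factor $1+2ek$ can be replaced by $n-1$.

*Proof.* Write $\tau=\tau(B,B')$. By homogeneity,

$$\mu^{-|A|}\,V(A)\le V'(A)\le\lambda^{-|A|}\,V(A).\tag{3}$$

For $\alpha=1$, the vector $\sigma$ is proportional to $(V([n]\setminus\{i\}))_i$, so (3) gives the bound $(n-1)\tau$.

For general $\alpha$, assume first that $\tau\le1$. By (3), $\rho_i'(A)\le\mu\,e^{\tau|A|}\rho_i(A)$. Let $Q$ be the probability measure with density $\rho_i(A)/\sigma_i$ relative to the law of $A_i$. Then

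$$\sigma_i'\le\mu\,\sigma_i\,\mathbb E_Q\,e^{\tau|A|}.$$

Lemma 3.4 and Jensen's inequality give $\sigma_i\ge m_i/(k+1)$. So the density of $Q$ is at most $k+1$, and

$$\mathbb E_Q\,e^{|A|}\le(k+1)\big(1+\alpha(e-1)\big)^{n-1}\le e^{k}\,e^{(e-1)k}=e^{ek}.$$

As $z\mapsto z^\tau$ is concave, $\mathbb E_Q\,e^{\tau|A|}\le e^{ek\tau}$. Thus $\sigma_i'\le\mu\,e^{ek\tau}\sigma_i$. Exchanging the two bases gives $\sigma_j\le\lambda^{-1}e^{ek\tau}\sigma_j'$. Multiplying the two inequalities proves the claim for $\tau\le1$.

For arbitrary $\tau$, consider the bases $B_t:=(1-t)B+tB'$, $0\le t\le1$, with support functions $h_t=(1-t)h+th'$. For $s<t$, the ratio $h_t/h_s$ is an increasing function of $h'/h$. Hence

$$\tau(B_s,B_t)=\phi(t)-\phi(s),\qquad\text{where}\quad \phi(t):=\log\frac{1-t+t\mu}{1-t+t\lambda}.$$

The function $\phi$ is continuous, with $\phi(0)=0$ and $\phi(1)=\tau$. Divide $[0,1]$ into intervals on which $\phi$ increases by at most 1, and add up the bounds. ∎

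**Theorem 3.6** For $0\le\alpha\le1$ the rule $\mathit{sel}_\alpha$ is symmetric and $G$-equivariant. It has tolerance $\log(1/\alpha)$ if $\alpha>0$, and tolerance $\log n$ if $\alpha=0$. Its sensitivity is at most

$$\Big(2-\frac2n\Big)\big(1+2e\alpha(n-1)\big),$$

and for $\alpha=1$ it is at most $2(n-1)^2/n$.

*Proof.* Symmetry is clear from the definition. For equivariance we may assume $\prod_i r_i=1$, since rescaling $r$ does not change $\bar g_r$. Then $B(\bar g_rK)$ arises from $B(K)$ by dividing each coordinate $b_i$ by $r_i$. This multiplies $V(A)$ by $\prod_{j\in A}r_j$. It therefore divides $\rho_i(A)$, and hence $\sigma_i$, by $r_i$.

Since $K$ is convex, every point of $\mathrm{conv}\,B(K)$ is a positive multiple of a point of $K$. The tolerance therefore follows from Lemma 3.3.

Let $\varepsilon=d(K,K')$. If $d(p,p')\le\varepsilon$, then the corresponding base points satisfy

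$$\Big|\log\frac{b_i}{b_i'}\Big|=\Big|\frac1n\sum_{j\ne i}\log\frac{p_i\,p_j'}{p_j\,p_i'}\Big|\le\Big(1-\frac1n\Big)\varepsilon .$$

So $|\log(h'/h)|\le(1-1/n)\varepsilon$ on the nonzero nonnegative vectors, and $\tau(B(K),B(K'))\le(2-2/n)\varepsilon$. Now apply Lemma 3.5. ∎

The choices $\alpha=e^{-\eta}$, $\alpha=1$ and $\alpha=0$ give the three upper bounds of Theorem 2.4, because $4e<11$.

The lemmas hold for arbitrary bases. Two other ways of attaching a base to a set of distributions are useful.

**Remark 3.7 (Sets that touch the boundary)** Let $K$ be any closed convex subset of $\Delta^n$ that meets the interior. Extend $d$ by computing it on the common support of two distributions, with value $\infty$ if the supports differ. Take $B=K$. By (1), $\tau(K,K')\le2\,d(K,K')$. Lemmas 3.3 and 3.5 with $\alpha=e^{-\eta}$ then give a symmetric rule with tolerance $\eta$ and sensitivity at most $2+11ne^{-\eta}$ on this larger class. Equivariance has to be given up here, since $\Delta^n$ is fixed by all $\bar g_r$ and no interior point is.

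**Remark 3.8 (Computation)** We do not know how to evaluate the support function of $B(K)$ efficiently. This can be avoided by using the base

$$B^*(K):=\Big\{\frac{p}{\sum_j p_j/v_j}\ \Big|\ p\in K\Big\},\qquad v_i:=\Big(\prod_j\max_{p\in K}\frac{p_i}{p_j}\Big)^{1/n}.$$

If $\prod_i r_i=1$, then $\bar g_r$ divides $v_i$, and hence $b_i$, by $r_i$. So the resulting rule is again symmetric and $G$-equivariant, and it has the same tolerance. If $d(K,K')\le\varepsilon$, each $v_j$ changes by a factor of at most $e^\varepsilon$. For matched points, $1/b_i=\sum_j(p_j/p_i)/v_j$ then changes by a factor of at most $e^{2\varepsilon}$. Thus $\tau\le4\varepsilon$, and the sensitivity is at most $4+22n\alpha$.

For a region given by rational linear constraints, $v$ and $h$ are now obtained by linear programming, and rounding $v$ is harmless by Lemma 3.5. After multiplying each $w_i$ by $m_i$, the body $D\cap\mathbb R_+^A$ lies between the standard simplex and the unit cube. The volume of such a body can be approximated from membership tests in randomized polynomial time [Dyer et al., 1991]. By Lemma 3.4, polynomially many samples of $A_i$ suffice to estimate $\sigma_i$. So this rule can be approximated to distance $\gamma$, with high probability, in time polynomial in the input size and $1/\gamma$.

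## 4 Lower Bounds

In this section we assume neither symmetry nor equivariance. The first bound rests on an idea familiar from reconstruction attacks on private databases [Dinur and Nissim, 2003]: an output that is accurate about an aggregate must depend strongly on some individual entry.

Put $a:=\lfloor n/2\rfloor$ and $c:=n-a$, and fix $0<\delta\le a/n$. Let $\ell:=\delta/(2a)$ and $u:=2/c$. For $A\subseteq[n]$ with $|A|=a$, define

$$K_A:=\{p\in\Delta^n\mid \ell\le p_l\le u\text{ for all }l,\ \ p(A)\le\delta\}.$$

This is a region, since it contains the distribution equal to $\delta/a$ on $A$ and $(1-\delta)/c$ elsewhere. A *swap* replaces $A$ by $A'=(A\setminus\{j\})\cup\{i\}$, where $j\in A$ and $i\notin A$.

**Lemma 4.1**

(a) For every swap, $d(K_A,K_{A'})\le12/(c\delta)$.

(b) Let $\mathit{sel}$ have tolerance $\eta$, and put $q^A:=\mathit{sel}(K_A)$. Then there are a set $A$ and a swap for which
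$$\frac{q_i^A}{q_i^{A'}}\ge\frac{a(1-\delta)}{c\,\delta}\,e^{-\eta}.$$

*Proof.* (a) Let $p\in K_A$ and $t:=p(A')-\delta$. Then $t\le p_i\le u$. If $t\le0$, then $p\in K_{A'}$. Otherwise define

$$p_l':=p_l-\frac{t}{t+\delta/2}\,(p_l-\ell)\quad(l\in A'),\qquad p_l':=p_l+\frac{t}{1+\delta+t}\,(u-p_l)\quad(l\notin A').$$

We have $\sum_{l\in A'}(p_l-\ell)=t+\delta/2$ and $\sum_{l\notin A'}(u-p_l)=1+\delta+t$. So exactly the mass $t$ is moved from $A'$ to its complement. All coordinates stay in $[\ell,u]$, and therefore $p'\in K_{A'}$.

On $A'$ we have $1\le p_l/p_l'\le1+2t/\delta$. Outside $A'$ we have $1\le p_l'/p_l\le1+tu/\ell$. Hence

$$d(p,p')\le\frac{2u}\delta+\frac{u^2}\ell=\frac4{c\delta}+\frac{8a}{c^2\delta}\le\frac{12}{c\delta}.$$

The same argument applies with $A$ and $A'$ exchanged.

(b) The constraint $(1-\delta)\,p(A)-\delta\,p(A^c)\le0$ holds on $K_A$, where $A^c=[n]\setminus A$. By Lemma 2.2,

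$$(1-\delta)\,q^A(A)\le e^\eta\delta\,q^A(A^c).\tag{4}$$

Choose $A$, then $j\in A$ and $i\notin A$, uniformly at random. Then $A'$ is also uniformly distributed, and given $A'$, the state $i$ is uniform in $A'$. Therefore

$$\mathbb E\,q_i^A=\frac1c\,\mathbb E\,q^A(A^c),\qquad\mathbb E\,q_i^{A'}=\frac1a\,\mathbb E\,q^A(A).$$

By (4), the ratio of these two expectations is at least the stated bound. So the bound holds for at least one swap. ∎

Example 1.2 is the case $n=10{,}000$, $\delta=1/4$, $\eta=0$. There $12/(c\delta)=0.0096$, and the ratio in (b) is 3.

**Theorem 4.2** Every rule with tolerance $\eta$ has sensitivity at least $\lfloor n/2\rfloor\,e^{-\eta}/45$.

*Proof.* Define $\delta$ by $\delta/(1-\delta)=(a/c)\,e^{-\eta-1}$. Then

$$\frac ac\cdot\frac{e^{-\eta}}{e+1}\le\delta\le\frac an .$$

By Lemma 4.1(b) and (1), some swap moves the selected point by a distance of at least 1. By Lemma 4.1(a), the sensitivity is therefore at least $c\delta/12\ge ae^{-\eta}/(12(e+1))$. Finally, $12(e+1)<45$. ∎

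The second bound does not depend on the size of the tolerance. Its proof linearizes the rule by averaging its derivative, a method that goes back to Lindenstrauss [1964].

**Theorem 4.3** Every rule with finite tolerance has sensitivity at least $2-2/n$.

*Proof.* Let the rule have tolerance $\eta$ and sensitivity $L<\infty$. Let $\Omega\subseteq\mathbb R^{n(n-1)}$ be the open convex set of arrays

$$t_{ij}=x_i-x_j+z_{ij}\qquad(i\ne j,\ \ x\in\mathbb R^n,\ \ 2<z_{ij}<3).$$

These arrays satisfy the triangle inequalities required in Section 2.

We first show that $d(P(t),P(t'))\le\varepsilon:=\|t-t'\|_\infty$ for $t,t'\in\Omega$. Given $p\in P(t)$, put $y_i:=\min_{j\in[n]} e^{t'_{ij}}p_j$. Then $e^{-\varepsilon}p\le y\le p$, and the triangle inequalities give $y_i\le e^{t'_{ik}}y_k$. So a multiple of $y$ lies in $P(t')$, within distance $\varepsilon$ of $p$. The other direction is symmetric.

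Let $f(t)$ be the vector of logarithms of $\mathit{sel}(P(t))$, shifted to have sum zero. Each $f_i-f_j$ is $L$-Lipschitz for $\|\cdot\|_\infty$. Hence $f$ is Lipschitz, and differentiable almost everywhere by Rademacher's theorem. All points of $P(t)$ are within distance 3 of $(e^{x_i})_i$. Writing $\bar x$ for the mean of the $x_i$, we get

$$|f_i(t)-(x_i-\bar x)|\le3+\eta.\tag{5}$$

Draw $x$ uniformly from $[0,R]^n$ and $z$ uniformly from $(2,3)^{n(n-1)}$. Then $t$ has a density, so the linear map $J:=\mathbb E\,Df(t)$ is well defined. For every array $T$,

$$(JT)_i-(JT)_j\le L\,\|T\|_\infty.\tag{6}$$

Let $T^{ij}$ have the entry 1 at $(i,j)$, the entry $-1$ at $(j,i)$, and zeros elsewhere. Put $T^i:=\sum_{j\ne i}T^{ij}=\partial t/\partial x_i$. Integrating along $x_i$ and using (5), we find

$$JT^i=\mathbf e_i-\tfrac1n(1,\dots,1)+O(1/R).$$

The array $T^i-T^j-T^{ij}$ has norm 1. So (6) gives

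$$L\ge2-\big[(JT^{ij})_i-(JT^{ij})_j\big]+O(1/R).$$

As $T^{ji}=-T^{ij}$, the sum of the brackets over all pairs $i<j$ is $\sum_i(JT^i)_i=n-1+O(1/R)$. Their average is thus $2/n+O(1/R)$. Averaging the inequality over the pairs and letting $R\to\infty$ proves the theorem. ∎

For $n\ge10$ we have $\lfloor n/2\rfloor/45\ge n/100$, and for $n<10$ we have $2-2/n\ge1>n/100$. Theorems 4.2 and 4.3 therefore give the lower bounds of Theorem 2.4, whose proof is now complete.

## 5 Conclusion

Reading constraints as knowledge is compatible with equivariance and with Lipschitz stability: on compact convex regions in the interior of the simplex, $\mathit{sel}_1$ is admissible, commutes with updating, and has sensitivity below $2n$. No admissible rule does better by more than a constant factor. A rule whose sensitivity stays bounded as $n$ grows must violate some constraints by a factor of order $n$. There is thus a reason to leave the admissible region that does not depend on any doubt about the constraints.

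We have not determined the best constants for $\eta<\log n$, and the gap between 11 and $1/100$ is large. Nor does our analysis cover inconsistent constraints, for which there is no region to measure change against. A corresponding result for rules that act on lists of constraints, such as Jaeger's maximum likelihood rule, would need a metric on the lists themselves.

## References

[Christianson, 2026] N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670.

[Cohen and Fausti, 2023] S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

[de la Harpe, 1993] P. de la Harpe. On Hilbert's metric for simplices. In *Geometric Group Theory*, vol. 1. Cambridge University Press.

[Dinur and Nissim, 2003] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *Proceedings of PODS*.

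[Dyer et al., 1991] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38.

[Fulkerson, 1972] D. R. Fulkerson. Anti-blocking polyhedra. *Journal of Combinatorial Theory B*, 12.

[Genest, 1984] C. Genest. A characterization theorem for externally Bayesian groups. *Annals of Statistics*, 12.

[Jaeger, 2001] M. Jaeger. Constraints as data: A new perspective on inferring probabilities. In *Proceedings of IJCAI*.

[Jaeger, 2003] M. Jaeger. A representation theorem and applications to measure selection and noninformative priors. Research Report MPI-I-2003-2-002, Max-Planck-Institut für Informatik.

[Kovalev, 2026] L. V. Kovalev. Sharp Lipschitz retraction constants for hyperspaces of convex sets. arXiv:2612.09350.

[Lindenstrauss, 1964] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Mathematical Journal*, 11.

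[Paris, 1994] J. B. Paris. *The Uncertain Reasoner's Companion*. Cambridge University Press.

[Prékopa, 1973] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34.

[Przesławski and Yost, 1989] K. Przesławski and D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal*, 36.

[Sellke, 2020] M. Sellke. Chasing convex bodies optimally. In *Proceedings of SODA*.

[Shvartsman, 2004] P. Shvartsman. Barycentric selectors and a Steiner-type point of a convex body in a Banach space. *Journal of Functional Analysis*, 210.
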